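# Chance Nodes Cost Memory: A Time–Space Tradeoff for Decision Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

On trees without chance nodes, iterative deepening needs memory only linear in the depth, and it matches best-first search up to a factor proportional to the length of the costs in bits. We prove that no algorithm achieves this for decision trees (expectimax trees). Let $S$ be a large power of two and let $S^{18}\le N\le 2^{S/6}$. There are binary decision trees of depth $O(\log N)$ on which AO\*, with the zero heuristic and most-probable-tip selection, expands at most $N$ nodes, while every randomized algorithm with $S$ bits of memory needs $\Omega(N^{1+\gamma/\log S})$ expansions to find an optimal first action. Here $\gamma>0$ is an absolute constant. A second family uses another admissible heuristic and another selection rule. It gives the same separation, up to a factor $\log N$, with numbers of polylogarithmic length and with two first actions that cost nearly 0 and nearly 1. Both bounds are unconditional. We also give a nested version of AO\*. For binary trees of logarithmic depth, with work measured against the nodes that AO\* is eligible to expand, it shows that the exponent $\gamma/\log S$ is optimal up to a factor $O(\log\log N)$.

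Key words: decision trees, heuristic search, AO\*, iterative deepening, time–space tradeoffs.

## 1 Introduction

Best-first search stores everything it generates. Depth-first search stores almost nothing, but may spend a long time in a useless subtree. For trees containing only choice nodes (OR trees), this conflict has largely been resolved. Iterative deepening (Korf 1985) matches A\* in linear memory when the tree grows regularly. Budgeted tree search (Helmert *et al.* 2019) removes the regularity assumption. It makes $O(N\log(C^*/\Delta))$ expansions, where $N$ is the number of nodes that A\* may have to expand, $C^*\ge1$ is the optimal cost, and $\Delta$ is the least gap between distinct cost estimates. For the related problem of selection in an explorable heap, a small-memory overhead of $2^{O(\sqrt{\log N})}$ (Karp *et al.* 1986) was later reduced to $O(\log^3N)$ (Borst *et al.* 2023).

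Qi and Poole (1993) met the same conflict in decision making under uncertainty, where the search space also contains chance nodes. They adapted AO\* (Martelli and Montanari 1973, Nilsson 1982) to this setting and developed a depth-first algorithm. They then asked for an algorithm with the merits of both, taking Korf's result as the model. They proposed two iterative-deepening strategies, but did not bound their running times.

This article shows that the OR-tree guarantee cannot be extended to decision trees by any algorithm. With polylogarithmic memory, the overhead relative to AO\* can be $N^{\Omega(1/\log\log N)}$, although the depth and the lengths of all numbers are polylogarithmic. A constant overhead requires $N^{\Omega(1)}$ memory. Moreover, the memory and the overhead cannot both be $2^{o(\sqrt{\log N})}$. The comparisons are with AO\* under two familiar rules for selecting a tip node, one due to Qi and Poole and one due to Nilsson. The hard instances are trees, so duplicate detection plays no part.

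Earlier lower bounds for memory-bounded tree search are much smaller. Mahanti *et al.* (1992) exclude a constant overhead for a class of best-first algorithms on OR trees. Borst *et al.* (2023) prove an overhead of $\Omega(\log N/\log s)$ for heap selection with $s$ memory cells. Large time–space separations are known for specially designed random-oracle problems (Dziembowski *et al.* 2011, Dinur 2020, Hao *et al.* 2026, Gao *et al.* 2026). Our task is more constrained: each unknown occurs at a single leaf, the only operations are minimization and averaging, and the fast algorithm must be AO\*.

The proof cuts a computation into time intervals and takes a union bound over memory contents, as in (Borodin and Cook 1982). It removes one level of the tree at a time, in the manner of random projections (Rossman *et al.* 2015). The new element is a subtree that forces a small memory to lose a constant factor, in such a way that these losses multiply when the subtree is nested.

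Section 2 fixes the model. Section 3 states the lower bounds and constructs the trees. Section 4 gives the nested algorithm, and Section 5 concludes. The two longer proofs are in the Appendix. Logarithms are to base 2.

## 2 Decision Trees and Memory-Bounded Search

### 2.1 Decision trees and AO\*

A *decision tree* is a finite rooted tree of choice nodes, chance nodes and terminals. An arc from a choice node has a cost $c(n,n')$, an arc from a chance node has a probability $p(n,n')$, and a terminal has a value $v(n)$. We do not require the node types to alternate. A tree is *binary* if each node has at most two children. For a function $y$ on the children of $n$, write

$$\Phi(n,y)=\begin{cases}\min_{n'}\{c(n,n')+y(n')\}&\text{if $n$ is a choice node,}\\ \sum_{n'}p(n,n')\,y(n')&\text{if $n$ is a chance node.}\end{cases}$$

The *min–exp value* is $h^*(n)=v(n)$ at terminals and $h^*(n)=\Phi(n,h^*)$ elsewhere. An *optimal first action* is an arc attaining the minimum at the root. A heuristic function $h$ equals $v$ at terminals, and it is *admissible* if $h\le h^*$.

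AO\* maintains an explicit tree. It sets $f=h$ at the tips and $f(n)=\max\{h(n),\Phi(n,f)\}$ at expanded nodes. The maximum has no effect when $h$ is *consistent*, that is, when $h(n)\le\Phi(n,h)$ throughout. Following one minimizing arc at each choice node, and all arcs at each chance node, gives the *marked tree*. AO\* expands a non-terminal tip of the marked tree, and stops when there is none.

We assume that each non-terminal node has a *rank* $r(n)$, known when it is generated, and that AO\* selects a tip of least rank. Ties are arbitrary. Two rules will be used.

- The *most-probable-tip rule* has $r(n)=-P(n)$, where $P(n)$ is the product of the probabilities on the path to $n$. This is Heuristic 2 of (Qi and Poole 1993).
- The *largest-heuristic rule* has $r(n)=-h(n)$ (Nilsson 1982).

### 2.2 Eligible nodes

Bounds for OR trees are usually stated in terms of the nodes whose cost estimates do not exceed the optimum. We need the corresponding notion for decision trees. Let $h$ be admissible. For $x\le\infty$, define

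$$F_x(u)=\begin{cases}h(u)&\text{if $u$ is a terminal or } r(u)\ge x,\\ \max\{h(u),\Phi(u,F_x)\}&\text{otherwise.}\end{cases}$$

Then $h\le F_x\le h^*$, the function $F_x$ is nondecreasing in $x$, and $F_\infty=h^*$.

For a non-terminal node $n$, set $g(n,n)=h(n)$. If $u$ is a proper ancestor of $n$, and $u'$ is its child on the way to $n$, set

$$g(u,n)=\begin{cases}c(u,u')+g(u',n)&\text{if $u$ is a choice node,}\\ p(u,u')g(u',n)+\sum_{u''\ne u'}p(u,u'')F_{r(n)}(u'')&\text{if $u$ is a chance node.}\end{cases}$$

Thus $g(u,n)$ estimates the cost of heading from $u$ to $n$ after the side branches have been searched up to the rank of $n$. We say that $n$ *passes for* $u$ if $g(a,n)\le h^*(a)$ for every $a$ on the path from $u$ to $n$. A node is *eligible* if it and all its ancestors pass for the root. In an OR tree, these are the non-terminal nodes counted by Helmert *et al.* (2019).

**Lemma 1** *With an admissible heuristic, AO\* expands only eligible nodes.*

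This is proved in the Appendix together with Theorem 3.

### 2.3 Memory-bounded algorithms

An *algorithm with $S$ bits of memory* works in steps. In each step it expands one node, and learns its children, their heuristic values and the data on the arcs. It carries only $S$ bits from one step to the next. Repeated expansions are counted each time.

Nothing else is restricted. The algorithm may compute for free, and may consult the step number and an unlimited random string. It may be designed for one family of trees, and may expand any node without first generating it. The model therefore covers depth-first search, iterative deepening, caching, and memory-bounded variants of AO\* (Chakrabarti *et al.* 1989).

## 3 Lower Bounds

### 3.1 The results

Throughout this section, $S$ is a sufficiently large power of two, $S^{18}\le N\le2^{S/6}$, and $\gamma=(\log1.09)/36$. All implied constants are absolute.

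Call a family of trees *hard* if the following holds. Every algorithm with $S$ bits of memory that finds an optimal first action with probability at least $2/3$ on each member makes $\Omega(N^{1+\gamma/\log S})$ expansions, in expectation, on some member.

**Theorem 1** *There is a hard family of binary decision trees of depth $O(\log N)$, each having at most $N$ eligible nodes under the most-probable-tip rule with $h=0$ at all non-terminals. Arc costs are zero. The probabilities and terminal values are binary fractions in $[0,1]$ with $O(N^{1/(14\log S)}\log S)$ bits.*

In Theorem 1 the two first actions have close values, and the numbers are long when $S$ is very small. The next theorem shows that the lower bound depends on neither feature. Its heuristic is admissible but not consistent.

**Theorem 2** *There is a hard family of binary decision trees of depth $O(\log N)$, with an admissible heuristic, each having $O(N\log N)$ eligible nodes under the largest-heuristic rule. Arc costs are zero, and all numbers are binary fractions in $[0,1]$ with $O(\log^2N)$ bits. One first action has value at most $1/N$, and the other has value at least $1-1/N$.*

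**Corollary 1** *Consider algorithms that are correct with probability at least $2/3$ on the trees of both theorems. Let $E$ denote the bound on the number of eligible nodes, and hence on the expansions of AO\*.*

1. *With $\log^{O(1)}E$ bits of memory, $E^{1+\Omega(1/\log\log E)}$ expansions are necessary, even when all numbers have $O(\log^2E)$ bits.*
2. *To make only $O(E)$ expansions, $E^{\Omega(1)}$ bits of memory are necessary.*
3. *No algorithm uses both $2^{o(\sqrt{\log E})}$ bits of memory and $E\cdot2^{o(\sqrt{\log E})}$ expansions.*

**Proof.** For (1), take $S$ polylogarithmic in Theorem 2. For (2), take $S\approx N^\varepsilon$ in Theorem 1, with $\varepsilon$ a sufficiently small constant. For (3), take $\log S=\lceil\sqrt{\log N}\rceil$ in Theorem 2. □

### 3.2 Cells

We use the parameters

$$\lambda=J=S^2,\quad m=S^3,\quad K=S^{12},\quad A=3K/\lambda,\quad b=2.52KJ,\quad q=2.75KJ.$$

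The *average* of $2^i$ trees is the complete binary tree of fair chance nodes with those trees at its leaves. All arc costs are zero.

A *cell of level 0* is a choice node whose only child is a terminal of value $1-y/8$, where $y\in\{0,1\}$ is an *input*. Put $\alpha_0=1$ and $\delta_0=1/8$. Given $0<\epsilon_j\le1/(4K)$, put

$$\theta_j=\frac{1+\epsilon_j}{2}\alpha_j-\frac{\delta_j}{4},\qquad \alpha_{j+1}=\theta_j-\frac{(A+1)\delta_j}{4K},\qquad \delta_{j+1}=\frac{\epsilon_j\delta_j}{2\lambda KJ}.$$

By induction,

$$\delta_j\le\alpha_j/8\quad\text{and}\quad \tfrac7{16}\alpha_j\le\alpha_{j+1}\le\tfrac34\alpha_j. \tag{1}$$

A *cell of level $j+1$* is built from cells of level $j$ as follows.

1. A *damper* is a chance node. With probability $\epsilon_j$ it leads to the average of $\lambda$ cells, called *payloads*. Otherwise it leads to a terminal of value 0.
2. A *branch* is the average of a damper and one more cell, called the *guard*.
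3. An *item* is a choice between a branch and a terminal of value $\theta_j$.
4. A *block* is a choice between the average of $K$ items and a terminal of value $\alpha_{j+1}$.
5. The cell is the average of $J$ blocks.

Each cell of positive level receives an independent random *layout*. Each of its blocks is *active* with probability $1/2$, independently. In each block a uniformly random set of items is declared *live*. This set has size $A+1$ if the block is active and size $A$ otherwise. A payload is *relevant* if its item is live and its block is active. Finally, a uniformly random relevant payload, if there is one, is named the *carrier*.

Once the cells of the highest level are given bits, the layouts give a bit to every cell below. A guard has bit 1 exactly when its item is live. The carrier inherits the bit of the cell that contains it. All other payloads have bit 0. The bits of the level-0 cells are the inputs.

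The layouts are *regular* if every cell of positive level has between $0.495J$ and $0.505J$ active blocks. In a tree with at most $2^S$ nodes, this fails with probability $e^{-\Omega(S^2)}$.

**Lemma 2** *With regular layouts, a level-$j$ cell with bit $y$ has min–exp value $\alpha_j-\delta_jy$.*

**Proof.** We use induction on $j$, the case $j=0$ being the definition. In a cell of level $j+1$, a branch has value

$$\theta_j+\frac{\delta_j}{4}-\frac{a\delta_j}{2}-\frac{y'\epsilon_j\delta_j}{2\lambda}.$$

Here $a$ is the bit of its guard, and $y'$ equals $y$ if the branch contains the carrier and 0 otherwise. So a non-live item has value $\theta_j$, and a live item has value $\theta_j-\delta_j/4-y'\epsilon_j\delta_j/(2\lambda)$.

In an inactive block the items average to $\alpha_{j+1}+\delta_j/(4K)$. In an active block they average to $\alpha_{j+1}$, less $y\epsilon_j\delta_j/(2\lambda K)$ if the carrier is there. Taking the minimum with $\alpha_{j+1}$ and averaging over the blocks gives the claim. □

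The construction has a simple purpose. Whether a block is active becomes clear only after nearly all its guards have been evaluated. AO\* then remembers which items are live, and evaluates their payloads if the block is active. This costs about $K+\frac12\cdot3K=2.5K$ subcells per block. A small memory cannot retain the live items. It can evaluate their payloads before it knows that they matter, or evaluate the guards again afterwards. We shall see that no combination of these does substantially better than $3K$ subcells per block.

### 3.3 The nodes expanded by AO\*

We use two settings. In each, one node of every item is called its *door*.

**Setting I.** Let $\epsilon_j=\delta_j/(4K)$ and $r=-P$, and let $h=0$ at non-terminals. The door is the root of the average of the payloads.

**Setting II.** Let $\epsilon_j=1/(4K)$ and $r=-h$. Let $h=1/4$ at level-0 cells. In a cell of level $j+1$, outside its subcells, let $h=\epsilon_j(\alpha_j-\delta_j)$ at dampers and $h=\alpha_j/4$ at all other non-terminals. The door is the damper.

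For regular layouts, both heuristics are admissible by (1) and Lemma 2. Neither depends on the inputs at a non-terminal. In a block of a level-$(j+1)$ cell, both settings have the following properties.

(P1) Each of the block's $K$ dampers has $h\ge\epsilon_j\alpha_j-\delta_j/(4K)$.

(P2) Each non-terminal node outside the subtrees of these dampers has smaller rank than each of the block's doors.

Property (P1) is immediate. For (P2) in Setting I, induction shows that every non-terminal of a level-$j$ cell has probability at least $8\delta_j$ relative to that cell. Relative to a branch, the nodes of its guard thus have probability at least $4\delta_j$, whereas its door has probability $\epsilon_j/2$. All branches of a block are equally probable, so (P2) follows.

In Setting II a door has $h<\alpha_j/(4K)$. By (1), the dampers of lower levels have $h\ge\frac78\cdot\frac43\,\alpha_j/(4K)$. All other nodes in question have $h\ge\alpha_j/4$. So (P2) holds again.

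**Lemma 3** *In either setting, with regular layouts, a level-$j$ cell contains at most $5b^j$ eligible nodes.*

**Proof.** Let $n$ be a door in a cell of level $j+1$, and put $x=r(n)$. By (P2), $F_x$ is exact at every guard of the block. Consider a branch of the block whose guard has bit $a$. By (P1), its $F_x$-value is at least

$$\theta_j+\frac{\delta_j}{4}-\frac{a\delta_j}{2}-\frac{\delta_j}{8K}.$$

The same bound holds for its $g(\cdot,n)$-value if it contains $n$.

If the item of $n$ is not live, this bound exceeds $\theta_j$, which is the value of the item. Hence $n$ is not eligible. If the block $B$ of $n$ is inactive, then

$$g(B,n)\ge\theta_j-\frac AK\Big(\frac{\delta_j}{4}+\frac{\delta_j}{8K}\Big)>\alpha_{j+1}=h^*(B),$$

and again $n$ is not eligible.

Thus the only subcells containing eligible nodes are guards and relevant payloads. They number at most $KJ+0.505J(A+1)\lambda\le b$. At most $6KJ\le3b$ further nodes of the cell are eligible. If $E_j$ is the largest number of eligible nodes in a level-$j$ cell, then $E_0\le1$ and $E_{j+1}+4\le b(E_j+4)$. □

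### 3.4 The limits of a small memory

The next lemma is the core of the argument. Its proof is in the Appendix.

**Lemma 4** *Consider a tree with at most $2^S$ nodes, in which only the inputs are unknown. Suppose that its highest cells have level $k$ and are divided into groups of $128\mu$, where $\mu$ is a multiple of $m$. In each group, independently, give bit 1 to one uniformly random cell and bit 0 to the rest. Let a deterministic algorithm with $S$ bits of memory run for at most $\mu q^k\le2^S$ steps. Then, except with probability $1/128+k2^{-S}$, its run is the same as it would be if the layouts were unchanged and all level-$k$ cells had bit 0.*

### 3.5 The complete trees

Let $k$ be the largest integer with $768mb^k\le N$. Let $\mu$ be the largest number of the form $2^im$ with $768\mu b^k\le N$, and put $T=\mu q^k$. Then $k\ge1$ and

$$\frac{\log N}{36\log S}\le k\le\frac{\log N}{14\log S},\qquad N^2\ge T\ge\frac{1.09^kN}{1536}=\Omega(N^{1+\gamma/\log S}).$$

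A *test* consists of two averages, each of $64\mu$ level-$k$ cells. One uniformly random cell of the test has bit 1, and the test *points* to the half containing it. With regular layouts, that half has value $\beta=\alpha_k-\delta_k/(64\mu)$ and the other half has value $\alpha_k$.

A test has depth $O(\log N)$ and $O(\mu(2S^{16})^k)\le N^2$ nodes. By Lemma 3, it contains at most $128\mu(5b^k+1)-2\le N-2$ eligible nodes.

**Proof of Theorem 1.** Use Setting I, and let the root be a choice between the two halves of one test. The family consists of the trees with regular layouts. Each has at most $N$ eligible nodes. Since $\delta_{j+1}=\delta_j^2/S^{O(1)}$, the numbers have $O(2^k\log S)$ bits.

Suppose that an algorithm succeeds with probability $2/3$, and makes at most $T/10$ expansions in expectation, on each member. Stop it after $T$ steps. By Markov's inequality it still succeeds with probability at least $2/3-1/10>0.56$. Draw the layouts and the test at random, and fix the best random string. Since irregular layouts are negligible, the resulting deterministic algorithm succeeds with probability more than $0.55$.

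On the other hand, its answer when all level-$k$ bits are 0 depends only on the layouts. That answer is therefore correct with probability at most $1/2$. By Lemma 4, the actual success probability is at most $1/2+1/128+k2^{-S}<0.52$, a contradiction. □

**Proof of Theorem 2.** Use Setting II. Let $\ell=\lceil3\log N\rceil$, and let $\eta$ be the largest power of two not exceeding $N^{-4}$.

A *fork* of height 0 is a choice node with a single terminal child. A fork of height $i\ge1$ has its own independent test, and chooses between two chance nodes, one for each half of the test. Each chance node leads to its half with probability $\eta$, and otherwise to its own fork of height $i-1$. The root is a fork of height $\ell$.

Following the pointers of the tests from the root leads to one fork of height 0. Its terminal has value 0, and the terminals of all the other height-0 forks have value 1. The tree has depth $O(\log N)$ and at most $N^6\le2^S$ nodes. Again the family consists of the trees with regular layouts.

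Put $H_0=0$ and $H_i=\eta\beta+(1-\eta)H_{i-1}$. Let $h=H_i$ at a fork of height $i$ and at its two chance nodes. Let $h=\alpha_k/2$ at the averaging nodes of a test above its cells. This heuristic is admissible, and it is exact at the forks on the pointer path. All numbers have $O(\log^2N)$ bits. The better first action has value $H_\ell\le\eta\ell\le1/N$. The other has value at least $(1-\eta)^\ell\ge1-1/N$.

Every non-terminal of a test has $h\ge\alpha_k/(5K)\ge N^{-2}>H_\ell$, and so has smaller rank than every fork. Let $u$ be a fork of height $i\ge1$ on the pointer path, and let $n$ be the next fork on the side not pointed to. Then

$$g(u,n)=\eta\alpha_k+(1-\eta)H_{i-1}>H_i=h^*(u).$$

So $n$ is not eligible. Eligible nodes therefore occur only along the pointer path and in its $\ell$ tests. They number $O(N\log N)$.

For hardness, reduce as before to a deterministic algorithm that makes $T$ steps and succeeds with probability more than $0.55$. Modify it by pretending that every height-0 fork has value 1. Lemma 4 applies to the modified algorithm. Its run with all level-$k$ bits equal to 0 depends only on the layouts. That run expands the fork at the end of the pointer path with probability at most $T2^{-\ell}\le1/N$, and its answer is correct with probability at most $1/2$. The original algorithm behaves like the modified one until it expands that fork. Its success probability is thus at most $1/2+1/128+k2^{-S}+1/N<0.52$, a contradiction. □

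## 4 A Nested Version of AO\*

We now show that the lower bounds cannot be improved much. The algorithm runs AO\* for a limited time, and evaluates each new tip by a smaller run of the same kind. Nesting one best-first search inside another is familiar from two-level proof-number search (Allis 1994). Here each call returns a rank as well as a lower bound, and the rank directs tip selection in the caller.

The procedure is shown in Fig. 1. It has a parameter $M\ge2$. Each tip $z$ carries a label $(f(z),x(z))$, and $f$ is backed up as in Section 2.1.

```
nest(u, j)
   if u is a terminal then return (v(u), INF);
   if j = 0 then return (h(u), r(u));
   G = the single tip u, labelled nest(u, j-1);
   V = -INF;  X = -INF;
   while G has no M expanded nodes of equal depth do
      back up f in G and find the marked tree;
      z = a tip of the marked tree with least x(z);
      if x(z) = INF then return (f(u), INF);
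      V = max(V, f(u));  X = max(X, x(z));
      expand z and label each child z' with nest(z', j-1);
   return (V, X);
```

Figure 1: Nested AO\*

The algorithm calls `nest(root, j)` for $j=1,2,\ldots$ until the returned rank is infinite. A call that returns an infinite rank at a choice node $u$ also reports its marked arc at $u$. If it has not expanded $u$, it passes on the arc reported by its first subcall.

**Theorem 3** *Let a binary decision tree of depth $d\ge1$ have $E$ eligible nodes, for any admissible heuristic and any ranks. Nested AO\* finds the min–exp value of the root, and an optimal first action, with at most*

$$3d\,E^{1+\log(3d)/\log M}$$

*expansions. It stores $O(Md(1+\log_ME))$ nodes, each with a constant number of values and ranks.*

For $d=O(\log E)$ and $\log E\le M\le E$, the overhead is $E^{O(\log\log E/\log M)}$. This matches the exponent of Theorems 1 and 2 up to a factor $O(\log\log E)$, whenever the numbers have $M^{O(1)}$ bits. Taking $\log M\approx\sqrt{\log E\log\log E}$ makes both the overhead and the number of stored nodes $2^{O(\sqrt{\log E\log\log E})}$. By Corollary 1, they cannot both be $2^{o(\sqrt{\log E})}$.

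## 5 Conclusions and Future Work

Chance nodes change the relation between time and memory in heuristic search. For OR trees with short costs, linear memory is enough to follow A\* within a polylogarithmic factor. For decision trees it is not enough to follow AO\* under either of the two selection rules considered here. This remains so for randomized algorithms and, under the largest-heuristic rule, for decisions between a nearly free action and a nearly worst one. For binary trees of logarithmic depth, the best simultaneous bound on overhead and stored nodes is $2^{(\log E)^{1/2+o(1)}}$, where $E$ is the number of eligible nodes.

The results are asymptotic, and the constant $\gamma$ is small. Three questions are not settled here. The first is the factor $\log\log E$ between the two exponents. The second is whether Theorem 3 holds with $E$ replaced by the number of nodes that AO\* actually expands, which can be smaller. The third is whether the lower bound for polylogarithmic memory holds with a consistent heuristic and short numbers at the same time.

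## A The Proofs of Theorems

### A.1 Proof of Lemma 4

We use two forms of Hoeffding's inequality (Hoeffding 1963). First, a sum of $u$ bits, drawn independently or without replacement, exceeds its mean by $a$ with probability at most $e^{-2a^2/u}$. The same holds for deviations below the mean.

Second, suppose that a bounded number of bits $z_1,z_2,\ldots$ are revealed in turn. Before $z_i$ is revealed, the history determines a *stake* $w_i\in[0,w]$. Suppose that $\sum w_i\le W$ always, and that $\Pr[z_i=1\mid\text{history}]\le p$ whenever $w_i>0$. Then

$$\Pr\Big[\sum w_iz_i\ge p\sum w_i+a\Big]\le e^{-2a^2/(wW)}. \tag{2}$$

Indeed, Hoeffding's lemma makes $\exp\big(\xi\sum w_i(z_i-p)-\xi^2\sum w_i^2/8\big)$ a supermartingale for $\xi>0$. Since $\sum w_i^2\le wW$, Markov's inequality with $\xi=4a/(wW)$ gives (2).

**Reading a cell.** The *source* of a level-0 cell is the cell itself. The source of a higher cell is the source of its carrier, if these exist. The algorithm *reads* a cell when it expands the source of that cell.

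Let $\omega_j$ denote the layouts at levels at most $j$. Given $\omega_j$, each input either belongs to the source of a level-$j$ cell and equals that cell's bit, or is fixed. So, given $\omega_j$, a run of the algorithm is an adaptive sequence of queries to the bits of level-$j$ cells. These bits are independent of $\omega_j$.

A *configuration* is a step number together with a memory content. There are at most $2^{2S}$ configurations, and we may start the algorithm from any of them. Put $\tau_j=mq^j$, and define the event

$\mathcal H_j$: from every configuration, $\tau_j$ steps read at most $m$ distinct level-$j$ cells.

The event $\mathcal H_0$ always holds. We will show that, for $j<k$,

$$\Pr[\mathcal H_j\text{ holds and }\mathcal H_{j+1}\text{ fails}]\le2^{-S}. \tag{3}$$

This implies the lemma, as follows. Under $\mathcal H_k$, a run of $\mu q^k$ steps reads at most $\mu$ level-$k$ cells. It can then differ from the all-zero run only if one of the first $\mu$ such cells read by the all-zero run has bit 1. Those cells are determined by $\omega_k$, so this has probability at most $1/128$.

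We prove (3) in five steps.

**Step 1. Few cells with bit 1 are read.** Put $s=24S$. Any $s$ specified cells of level $j+1$ all have bit 1 with probability at most $(4/\lambda)^s$. For level $k$ this follows from the size of the groups. For lower levels, $i$ specified guards all have bit 1 with probability at most $((A+1)/K)^i$. Given the live sets, specified payloads can all have bit 1 only if they are the carriers of different cells. These are independent events, each of probability at most $1/(3K)$.

Fix $\omega_{j+1}$ and a configuration, and consider the first $m+1$ distinct level-$(j+1)$ cells read. A sequence of answers ending with the $s$-th 1 is determined by the positions of its ones. The probability of meeting $s$ ones is therefore at most

$$\binom{m+1}{s}(4/\lambda)^s\le\Big(\frac{e(1+1/m)}{6}\Big)^s\le2^{-s}.$$

Except with probability $2^{-22S}$, fewer than $s$ ones are met from every configuration. Call this event $\mathcal S$.

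**Step 2. Surrogate runs.** Fix $\omega_j$. From now on, guards and payloads are level-$j$ cells, and items, blocks and carriers are those of the level-$(j+1)$ cells. Put $\rho=S^{11}$ and $t=qm$.

Let $\sigma$ be a configuration, and let $Z$ be a set of fewer than $s$ payloads. A *round from $(\sigma,Z)$* runs the algorithm from $\sigma$ for $(\rho/m)\tau_j$ steps. Guards are answered truthfully, but a payload is answered 1 exactly when it belongs to $Z$. The round aborts if it is about to read more than $\rho$ distinct level-$j$ cells.

The *surrogate run from $(\sigma,Z)$* consists of $t/\rho$ consecutive rounds, all with the same $Z$. It ends early if a round aborts or the algorithm halts. There are $2^{O(S^2)}$ pairs $(\sigma,Z)$. Surrogate runs depend on the live sets, but not on the choice of carriers.

Suppose that $\mathcal H_j$ and $\mathcal S$ hold and that $\mathcal H_{j+1}$ fails from $\sigma$. Follow the true run until it has read $m+1$ cells of level $j+1$, that is, $m+1$ carriers. Let $Z$ be the set of payloads with bit 1 read so far. Each of these is the carrier of a cell with bit 1, so $|Z|<s$. By $\mathcal H_j$, no round aborts before this point. Hence the surrogate run from $(\sigma,Z)$ also reads these $m+1$ carriers.

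It therefore suffices to show that, with high probability, no surrogate run reads more than $m$ carriers.

**Step 3. Within a round, live payloads must be paid for with guards.** Fix $(\sigma,Z)$ and a set $\mathcal R$ of at most $3mJ$ blocks. Suppose that the round from $(\sigma,Z)$ reads $C$ distinct level-$j$ cells in the blocks of $\mathcal R$. Let $G$ of these be guards, and let $Y$ be payloads of live items.

Reveal whether an item is live when its guard is first read. Use the stake $\lambda$ if the item lies in $\mathcal R$, and the stake 0 otherwise. At the end of the round, reveal the remaining items of $\mathcal R$ from which a payload was read. For these, use as stake the number of payloads read.

At most $\rho$ items are revealed, so each is live with conditional probability at most $(A+1)/(K-\rho)\le3.001/\lambda$. The total stake is at most $\lambda G+\rho$, and also at most $\lambda\rho$. The stakes on live items sum to at least $Y$. By (2) with $a=0.001\rho$, we have $Y\le3G+0.003\rho$, except with probability $e^{-\Omega(\rho/\lambda^2)}=e^{-\Omega(S^7)}$. Since $G+Y\le C$, this gives

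$$Y\le\tfrac34C+0.001\rho. \tag{4}$$

There are $2^{O(S^6)}$ triples $(\sigma,Z,\mathcal R)$. Hence (4) holds for all of them, except with probability $e^{-\Omega(S^7)}$.

**Step 4. A surrogate run reads at most $0.53t$ relevant payloads.** Fix $(\sigma,Z)$. A block becomes *resolved* at the end of the first round by which at least $0.99K$ of its guards have been read. At that time at most $0.99K+\rho\le0.995K$ have been read. At most $t/(0.99K)\le3mJ$ blocks are ever resolved.

Suppose that $u\le0.995K$ guards of a block have been read and that $l$ of them have bit 1. Call the block *typical* at this point if

$$A-l\ge0.99(K-u)A/K.$$

Given whether the block is active, its successive new guard bits are draws without replacement. For fixed $u$, failure of typicality requires $l$ to exceed its mean by at least $5\cdot10^{-5}A-1$. This has probability $e^{-\Omega(A^2/K)}=e^{-\Omega(S^8)}$. A union bound shows that, except with probability $e^{-\Omega(S^8)}$, every block is typical for all such $u$.

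For a typical block, the likelihood ratio of active to inactive is

$$\frac{\binom{K-u}{A+1-l}\big/\binom{K}{A+1}}{\binom{K-u}{A-l}\big/\binom KA}=\frac{K-u-A+l}{A+1-l}\cdot\frac{A+1}{K-A}\le\frac{(A+1)K}{0.99A(K-A)}\le1.02.$$

The blocks are independent, so observations of other blocks do not change this ratio. A typical block is therefore active with conditional probability at most $0.505$.

Let $z_B$ indicate that block $B$ is active. Let $e_B$ indicate that it is ever resolved. Let $X_B$ count its distinct payloads read before it is resolved. Let $Y_B$ count the distinct payloads of its live items read afterwards. An active block has $L=(A+1)\lambda=3K+\lambda$ relevant payloads. So the number of relevant payloads read in $B$ is at most

$$z_B\big(\min\{X_B,L\}+Y_B\big)\le z_Bw_B+\tfrac23Y_B,\qquad\text{where } w_B=\min\{X_B,L\}+\tfrac13Le_B. \tag{5}$$

Count each level-$j$ cell once for every round in which it is read. Let $C_1$ be the part of this count that falls in blocks unresolved at the start of the round, and let $C_2$ be the rest. Then $C_1+C_2\le t$. A resolved block contributes at least $X_B+0.99K$ to $C_1$, and any other block contributes at least $X_B$. Consequently,

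$$w_B\le5K\quad\text{and}\quad\sum_Bw_B\le1.02C_1.$$

Reveal $z_B$ when $B$ is resolved, or at the end of the run if it never is. At that moment $w_B$ is determined by the history. Use the stake $w_B$ if $B$ is typical, and 0 otherwise. Apply (2) with $a=0.005t$. Except with probability $e^{-\Omega(t/K)}+e^{-\Omega(S^8)}=e^{-\Omega(S^5)}$,

$$\sum_Bz_Bw_B\le0.505\cdot1.02\,C_1+0.005t.$$

Next apply (4) to each round, with $\mathcal R$ the set of blocks resolved at its start. This is allowed because (4) holds for all triples simultaneously. Summing over the rounds gives

$$\sum_BY_B\le\tfrac34C_2+0.001t.$$

By (5), the run reads at most

$$0.516\,C_1+0.5\,C_2+0.006\,t\le0.53\,t$$

relevant payloads. A union bound extends this to all pairs $(\sigma,Z)$, with failure probability $e^{-\Omega(S^5)}$.

**Step 5. Few of these payloads are carriers.** Fix live sets for which the conclusion of Step 4 holds and every level-$(j+1)$ cell has at least $0.495J$ active blocks. This excludes probability $e^{-\Omega(S^2)}$. All surrogate runs are now fixed. The carriers are still independent, and each is uniform among at least $1.485KJ$ relevant payloads.

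The number of carriers read by a given surrogate run is thus a sum of independent indicators. Its mean is at most

$$\frac{0.53t}{1.485KJ}=\frac{0.53\cdot2.75}{1.485}\,m<0.99m.$$

By the multiplicative Chernoff bound, it exceeds $m$ with probability $e^{-\Omega(m)}=e^{-\Omega(S^3)}$. This survives the union bound over the $2^{O(S^2)}$ surrogate runs.

The failure probabilities in Steps 1–5 sum to less than $2^{-S}$ for large $S$. This proves (3), and hence Lemma 4. □

### A.2 Proofs of Theorem 3 and Lemma 1

Let $\mathcal E(u;V,X)$ be the set of non-terminal nodes $n$ in the subtree of $u$ with the following property. Every node $n'$ on the path from $u$ to $n$ passes for $u$, and satisfies $g(u,n')\le V$ and $r(n')\le X$. This set grows with $V$ and $X$, and it contains $u$ whenever it is nonempty. When $u$ is the root, all its members are eligible.

**Lemma 5** *If `nest(u, j)` returns $(V,X)$, then $F_X(u)\le V\le h^*(u)$. If $X<\infty$, then also $|\mathcal E(u;V,X)|\ge M^j$.*

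**Proof.** We use induction on $j$. The claim is immediate for terminals and for $j=0$. For $j\ge1$, consider an iteration of the loop that selects a tip $z$, and write $x=x(z)$.

By the induction hypothesis, $f\le h^*$ at the tips. Since $h$ is admissible, the same holds throughout the explicit tree.

Every tip $z'$ of the marked tree satisfies $F_x(z')\le F_{x(z')}(z')\le f(z')$. For an expanded node $a$ we have $F_x(a)\le\max\{h(a),\Phi(a,F_x)\}$. Induction upward along the marked arcs therefore gives

$$F_x(a)\le f(a)\le h^*(a)\qquad\text{for every $a$ in the marked tree.} \tag{6}$$

If $x=\infty$, then (6) says that $f=h^*$ on the marked tree. The returned value is then exact. A marked arc $(u,u')$ at a choice node $u$ is optimal, because $c(u,u')+h^*(u')=\Phi(u,f)\le h^*(u)$.

Suppose that $x<\infty$, and let $n\in\mathcal E(z;f(z),x)$. Then $g(z,n)\le f(z)$ and $r(n)\le x$. At a chance node on the path from $u$ to $z$, each child $u''$ off the path belongs to the marked tree. By (6) it satisfies $F_{r(n)}(u'')\le f(u'')$. Induction up the path gives

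$$g(a,n)\le f(a)\le h^*(a)$$

for every $a$ between $u$ and $z$. Hence $n$ passes for $u$, and $g(u,n)\le f(u)$.

This applies in particular to $n=z$. It also applied to each proper ancestor of $z$ in the explicit tree when that ancestor was selected. So, once $V$ and $X$ have been updated,

$$\mathcal E(z;f(z),x)\subseteq\mathcal E(u;V,X). \tag{7}$$

The set on the left has at least $M^{j-1}$ members. Expanded nodes of equal depth have disjoint subtrees. When the loop ends, (7) therefore gives $|\mathcal E(u;V,X)|\ge M^j$. Finally, $V\le h^*(u)$ by (6), and $F_X(u)\le V$ by (6) at the iteration in which $X$ attained its final value. □

**Proof of Lemma 1.** AO\* is the loop of `nest(root, 1)` without the stopping condition involving $M$. By (7), every node it expands is eligible. □

**Proof of Theorem 3.** Let $j^*$ be the least integer with $M^{j^*}>E$, so that $j^*\le1+\log_ME$. By Lemma 5, the call `nest(root, j*)` cannot return a finite rank. The algorithm thus stops by level $j^*$, and its answer is correct.

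A call makes $i\le Md$ expansions of its own and at most $2i+1$ subcalls. Let $T_j$ be the largest total number of expansions in a call of level $j$. Then $T_0=0$ and $T_j+\frac12\le(2Md+1)(T_{j-1}+\frac12)$. Hence

$$T_j+\tfrac12\le\tfrac12(3Md)^j.$$

Now consider the call at the root with level $j\le j^*$. Among its $i$ expanded nodes, at least $i/d$ have equal depth. By (7), $i\le dE/M^{j-1}$, and this upper bound is at least 1. The total cost of the call is therefore at most

$$(2i+1)\Big(T_{j-1}+\frac12\Big)\le\frac{3dE}{M^{j-1}}\cdot\frac{(3Md)^{j-1}}{2}=\frac{E(3d)^j}{2}.$$

Summing over $j\le j^*$ gives at most $E(3d)^{j^*}\le3d\,E^{1+\log(3d)/\log M}$ expansions. At most $j^*$ calls hold explicit trees at any one time, and each such tree has $O(Md)$ nodes. □
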